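\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title[Demicontractive mappings in an unknown inner product]{Split feasibility and fixed point problems for mappings that are demicontractive in an unknown inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the split feasibility problem over the fixed points of a mapping that is $k$-demicontractive for an unknown inner product, whose norm is within a factor $K$ of the given one. If a solution lies within distance $R$ of the starting point, there is an exact threshold at the residual $(K-K^{-1})R/(1-k)$. Every larger residual is reached by an explicit algorithm, in a dimension-free number of evaluations that has optimal order for fixed $K$. Every smaller residual $\eps$ costs any method exponentially many evaluations in the dimension $d$, even when the constraint is one linear equation. For polyhedral constraints, the worst-case exponent of $1/\eps$ lies between $d/2-1$ and $d/2$.
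\end{abstract}
\maketitle

\section{Introduction}

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem consists in finding a point of
$$
D=SFP(C,Q):=\{x\in C: Ax\in Q\}.
$$
The standard method is the CQ algorithm of Byrne \cite{Byrne}, for which L\'opez et al.\ \cite{Lopez} found step sizes that do not involve $\|A\|$.

Often the point must also be fixed by a mapping $S$. Qin and Wang \cite{Qin} treated nonexpansive $S$, Wang et al.\ \cite{Wang} treated quasi-nonexpansive $S$, and Berinde \cite{Ber} reached the demicontractive class by adding an averaging step.

These theorems impose their hypothesis on $S$ in the same inner product that defines $P_C$ and $A^*$. For the fixed point problem alone this is unnecessary, because the Krasnoselskij iteration makes no reference to an inner product. The restriction is also easily violated. The $5\times5$ matrix on which the algorithms of \cite{Wang} and \cite{Ber} are tested is not demicontractive, although it is nonexpansive for another inner product (Example \ref{ex1}). This suggests the following problem.

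\medskip
{\bf Question.} How well can the split feasibility and fixed point problem be solved if $S$ is demicontractive for an inner product that we do not know?
\medskip

Suppose that $S$ is $k$-demicontractive for a Hilbert norm within a factor $K>1$ of the given one, and that a solution lies within distance $R$ of the starting point. We count the evaluations of $S$ needed to find $x\in D$ with $\|x-Sx\|\le\eps$. If the inner product is known, or if $D=H_1$, then $O\big(K^2R^2/((1-k)\eps)^2\big)$ evaluations suffice (Remark \ref{easy}). When neither holds, the answer is governed by
\begin{equation}\label{par}
\sigma=K-\frac1K,\qquad \Lambda=\frac{\sigma R}{(1-k)\eps}.
\end{equation}
\begin{enumerate}
\item If $\Lambda<1$, the dimension-free complexity is $\sigma^{-2}\log\frac1{1-\Lambda^2}$, up to factors of order $K^2$ and an additive constant (Theorem \ref{th1}). In an infinite-dimensional space it is finite if and only if $\Lambda<1$.
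\item If $\Lambda>1$ and $\dim H_1=d$, at least $\Lambda^{d/2-1}-1$ evaluations are needed, even if $D$ is a hyperplane and $S$ is Lipschitzian with a single fixed point. Randomization does not remove this growth (Theorem \ref{th2}).
\item The exponent $d/2$ is attained, up to a logarithmic factor, for every polyhedral $D$. The exponent $d$ is attained for every $D$ (Theorem \ref{th3}).
\end{enumerate}
Thus an arbitrarily small uncertainty in the inner product makes the conjunction of two easy convex problems intractable.

The closest earlier results known to us are the following. Without constraints, fixed points of contractions for an unknown inner product on $\mathbb R^d$ can be computed efficiently; see Daskalakis et al.\ \cite{DFZ} and the work credited there. Kwon \cite{Kwon} adapts to an unknown preconditioner, but in his setting $\ip{x-Sx}{x-p}\ge0$ still holds in the given inner product for $p\in\Fix(S)$. For general Lipschitzian self mappings, Hirsch et al.\ \cite{HPV} proved exponential lower bounds, while Diakonikolas \cite{Dia} and Bravo et al.\ \cite{BCL} reach a positive residual level efficiently. There the fixed point problem is itself hard. Finally, Derezi\'nski et al.\ \cite{DEM} proved a lower bound, linear in $d$, for solving linear systems without the transpose; Remark \ref{affine} explains the connection. To our knowledge, neither the threshold nor the bounds on either side of it have appeared before.

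\section{Preliminaries}

We write $H=H_1$, $B$ for its closed unit ball, and $t_+=\max\{t,0\}$. Fix $K>1$ and $k\in[0,1)$. For a positive self-adjoint operator $M$, put $\ip xy_M=\ip{Mx}{y}$ and $\|x\|_M^2=\ip xx_M$. We call this inner product {\it $K$-equivalent} if $mI\le M\le K^2mI$ for some $m>0$.

\begin{defn}
A mapping $S:H\to H$ belongs to $\mathcal D(K,k)$ if $\Fix(S)\ne\emptyset$ and, for some $K$-equivalent inner product,
$$
\|Sx-p\|_M^2\le\|x-p\|_M^2+k\|x-Sx\|_M^2,\qquad x\in H,\ p\in\Fix(S).
$$
\end{defn}

No continuity or demiclosedness is assumed, and $M$ may be multiplied by any positive constant.

\begin{defn}
A {\it method} is given $D,K,k,R,\eps$ and a point $x_1\in D$. It evaluates $S$ at adaptively chosen points of $H$ and then returns a point $x$. All other computations are free. It {\it succeeds} if $x\in D$ and $\|x-Sx\|\le\eps$.

An {\it instance} is a mapping $S\in\mathcal D(K,k)$ that has a fixed point $p\in D$ with $\|p-x_1\|\le R$. We denote by $N(D)$ the least number of evaluations with which a deterministic method succeeds on every instance. A {\it randomized method} is a random choice of a deterministic one.
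\end{defn}

As in \cite{Ber}, averaging removes $k$. Indeed, $S\in\mathcal D(K,k)$ if and only if $kI+(1-k)S\in\mathcal D(K,0)$, and the residuals of these mappings differ by the factor $1-k$. We can also translate and rescale the space. None of this changes $\Lambda$, so {\it in all proofs we take $k=0$, $x_1=0$ and $R=1$}. Then $\Lambda=\sigma/\eps$, and with $v(x)=x-Sx$ the defining inequality becomes
\begin{equation}\label{adm}
\|v(x)\|_M^2\le2\ip{v(x)}{x-p}_M .
\end{equation}

\begin{remark}\label{easy}
Let $I\le M\le K^2I$, and let $P_D^M$ be the projection onto $D$ for $\|\cdot\|_M$. By \eqref{adm}, the step $x\mapsto P_D^M(x-v(x)/2)$ lowers $\|x-p\|_M^2$ by at least $\|v(x)\|^2/4$. Hence at most $4K^2/\eps^2$ iterates fail. This step is available if $M$ is known or if $D=H$.
\end{remark}

The first lemma describes what is left of \eqref{adm} in the given inner product. Without the term $q$, its first part is an inequality of Kantorovich--Wielandt type. The second part shows that this term controls the discontinuities of $S$.

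\begin{lem}\label{lem1}
Let $S\in\mathcal D(K,0)$ and $p\in\Fix(S)$. There is $q:H\to[0,\infty)$ such that, for all $x,x'\in H$,
\begin{align}
4\ip{v(x)}{x-p}&\ge\|v(x)\|^2-\sigma^2\|x-p\|^2+q(x)^2,\label{key}\\
\|v(x)-v(x')\|&\le K\big(q(x)+q(x')+\sigma\|x-x'\|\big).\label{lip}
\end{align}
\end{lem}

\begin{proof}
Scale $M$ so that its spectrum lies in $[1+K^{-2},1+K^2]$. On $H\times H$ consider the quadratic form
$$
\Psi(v,w)=\ip{(M-I)v}{v}+2\ip{(2I-M)v}{w}+\sigma^2\|w\|^2 .
$$
Completing the square gives
$$
\sigma^2\Psi(v,w)=\|\sigma^2w+(2I-M)v\|^2+\ip{\varphi(M)v}{v},
$$
where
$$
\varphi(z)=\sigma^2(z-1)-(2-z)^2=(z-1-K^{-2})(1+K^2-z).
$$
Hence $\Psi\ge0$, and $\Psi^{1/2}$ is a seminorm. Put $q(x)=\Psi(v(x),x-p)^{1/2}$. The identity
$$
4\ip vw-\|v\|^2+\sigma^2\|w\|^2=\Psi(v,w)+2\ip vw_M-\|v\|_M^2
$$
and \eqref{adm} give \eqref{key}. Since $M-I\ge K^{-2}I$,
$$
K^{-1}\|v(x)-v(x')\|\le\Psi(v(x)-v(x'),0)^{1/2}\le q(x)+q(x')+\Psi(0,x-x')^{1/2},
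$$
which is \eqref{lip}.
\end{proof}

Both lower bounds use one family of inner products. Put
$$
\alpha=2+\sigma^2=K^2+K^{-2},\qquad \gamma=\sigma/\alpha ,
$$
and note that $\gamma<1$ and $\gamma\sigma<1$.

\begin{lem}\label{lem2}
Let $H=E\oplus\mathbb R$ and $\xi\in E$ with $\|\xi\|\le1$. Then
\begin{equation}\label{form}
\begin{aligned}
\|(y,h)\|_\xi^2&:=\alpha\|y\|^2-2\sigma h\ip\xi y+2h^2\\
&\phantom{:}=\alpha\|y-\gamma h\xi\|^2+(2-\gamma\sigma\|\xi\|^2)h^2
\end{aligned}
\end{equation}
defines a $K$-equivalent inner product $\ip\cdot\cdot_\xi$.
\end{lem}

\begin{proof}
Let $\|\xi\|=1$. On the plane spanned by $(\xi,0)$ and $(0,1)$ the form has matrix $\left(\begin{smallmatrix}\alpha&-\sigma\\-\sigma&2\end{smallmatrix}\right)$. Its trace and determinant both equal $4+\sigma^2$, so its eigenvalues are $1+K^{-2}$ and $1+K^2$. On the orthogonal complement the form is $\alpha\|\cdot\|^2$, and $\alpha$ lies between these numbers. The form is affine in $\xi$, so the same bounds hold for $\|\xi\|\le1$.
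\end{proof}

\begin{lem}[Rogers \cite{Rog}]\label{lem3}
There is an absolute constant $c$ such that, for $\rho>1$, a ball of radius $\rho$ in $\mathbb R^d$ can be covered by at most $c\,d^{5/2}\rho^d$ unit balls.
\end{lem}

\section{Main results}

We begin above the threshold, that is, with $\Lambda<1$. The following algorithm is Popov's scheme \cite{Pop}, with an added pull towards $x_n$ and with step sizes that double at first.

\medskip
{\bf Algorithm 1.}

{\bf Step 1.} Start from $x_1\in D$. Set $v_0=0$ and $n=1$.

{\bf Step 2.} With $\lambda_n=\dfrac{\min\{1,2^{n-1}(1-\Lambda^2)\}}{64K^2}$, compute
$$
\begin{cases}
y_n=P_D(x_n-\lambda_nv_{n-1}),\\
v_n=(1-k)(y_n-Sy_n),\\
g_n=v_n+\frac{\sigma^2}{2}(y_n-x_n),\\
x_{n+1}=P_D(x_n-\lambda_ng_n).
\end{cases}
$$

{\bf Step 3.} If $\|y_n-Sy_n\|\le\eps$, return $y_n$. Otherwise increase $n$ by one and repeat Step 2.

\begin{theorem}\label{th1}
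Let $\Lambda<1$ and $L=\sigma^{-2}\log\frac1{1-\Lambda^2}$.
\begin{enumerate}
\item[(i)] For every $D$ and every instance, Algorithm 1 succeeds within $2+131K^2L$ evaluations.
\item[(ii)] If $H$ is infinite-dimensional and $D$ is a closed hyperplane, then $N(D)\ge L/(2K^2)-1$. This remains true for Lipschitzian instances with a single fixed point.
\end{enumerate}
Consequently, in an infinite-dimensional space, $\sup_DN(D)$ is finite if and only if
$$
\eps>\frac{(K-K^{-1})R}{1-k}.
$$
\end{theorem}

\begin{proof}
(i) Put
$$
r_n=\|x_n-p\|^2,\quad a_n=\|x_n-y_n\|,\quad b_n=\|x_{n+1}-y_n\|,\quad q_n=q(y_n).
$$
The variational inequalities of the two projections are
\begin{align*}
2\lambda_n\ip{g_n}{x_{n+1}-p}&\le r_n-r_{n+1}-\|x_{n+1}-x_n\|^2,\\
2\lambda_n\ip{v_{n-1}}{y_n-x_{n+1}}&\le\|x_{n+1}-x_n\|^2-a_n^2-b_n^2 .
\end{align*}
Add to them
$$
2\lambda_n\ip{g_n-v_{n-1}}{y_n-x_{n+1}}\le2\lambda_n^2\|g_n-v_{n-1}\|^2+\tfrac12b_n^2 .
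$$
The left sides sum to $2\lambda_n\ip{g_n}{y_n-p}$. Since $2\ip{y_n-x_n}{y_n-p}\ge\|y_n-p\|^2-r_n$, inequality \eqref{key} gives
$$
4\ip{g_n}{y_n-p}\ge\|v_n\|^2-\sigma^2r_n+q_n^2 .
$$
Therefore
\begin{equation}\label{step}
r_{n+1}+\tfrac{\lambda_n}2q_n^2+a_n^2+\tfrac12b_n^2
\le r_n-\tfrac{\lambda_n}2\big(\|v_n\|^2-\sigma^2r_n\big)+2\lambda_n^2\|g_n-v_{n-1}\|^2 .
\end{equation}
Define $V_{n+1}=r_{n+1}+\frac{\lambda_n}4q_n^2+\frac12b_n^2$, and suppose that $\|v_n\|>\eps$ for $1\le n\le m$.

For $n=1$ we have $y_1=x_1$ and $g_1=v_1$. Also $\sigma^2r_1\le\Lambda^2\|v_1\|^2$ and $\lambda_1\le(1-\Lambda^2)/4$. So \eqref{step} gives $V_2\le r_1\le1$.

For $n\ge2$, use \eqref{lip}, $\|y_n-y_{n-1}\|\le a_n+b_{n-1}$ and $\sigma<K$ to get
$$
\|g_n-v_{n-1}\|\le Kq_n+Kq_{n-1}+\tfrac32K^2a_n+K^2b_{n-1}.
$$
Since $\lambda_n\le1/(64K^2)$ and $\lambda_n\le2\lambda_{n-1}$, the Cauchy--Schwarz inequality yields
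$$
2\lambda_n^2\|g_n-v_{n-1}\|^2\le\tfrac{\lambda_n}4q_n^2+\tfrac{\lambda_{n-1}}4q_{n-1}^2+a_n^2+\tfrac12b_{n-1}^2 .
$$
Insert this in \eqref{step} and use $r_n\le V_n$. For $2\le n\le m$ we obtain
$$
V_{n+1}\le V_n-\tfrac{\lambda_n}2(\eps^2-\sigma^2V_n).
$$
Thus $\Delta_n=\eps^2-\sigma^2V_n$ satisfies
$$
\Delta_2\ge(1-\Lambda^2)\eps^2,\qquad \Delta_{n+1}\ge(1+\sigma^2\lambda_n/2)\Delta_n,\qquad \Delta_{m+1}\le\eps^2 .
$$
It follows that $\sum_{n=2}^m\log(1+\sigma^2\lambda_n/2)\le\sigma^2L$.

Each term with $\lambda_n=1/(64K^2)$ is at least $\sigma^2/(129K^2)$, so there are at most $129K^2L$ such terms. The other indices satisfy $2^{n-1}<e^{\sigma^2L}$, so there are at most $\sigma^2L/\log2\le2K^2L$ of them. Hence $m\le1+131K^2L$.

\smallskip
(ii) We build a resisting oracle in the manner of Nemirovsky and Yudin \cite{NY}. Write $H=E\oplus\mathbb R$ with $D=E\times\{0\}$. Count the returned point as one more query, and assume without loss of generality that the queries are distinct. Suppose that there are at most $n$ of them, where $1\le n<L/(2K^2)$.

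Then $\eps<K+K^{-1}$, because otherwise $L\le\sigma^{-2}\log(1+\sigma^2/4)\le1/4$. Choose $\eps'\in(\eps,K+K^{-1})$ so close to $\eps$ that the corresponding $\Lambda'=\sigma/\eps'$ and $L'$ still satisfy $n<L'/(2K^2)$. Put
$$
t=1-\gamma\eps',\qquad \kappa=\frac{2\eps'(\eps'-\sigma)}{\alpha},\qquad
\theta_i=\kappa\,\frac{t^{-2i}-1}{1-t^2}\quad(0\le i\le n).
$$
We have $\alpha t=\alpha-\sigma\eps'\ge2K^{-2}$, so $0<t<1$. The numbers $\theta_i$ increase strictly from $\theta_0=0$, and $t^2\theta_i=\theta_{i-1}+\kappa$.

We check that $\theta_n\le1$. First,
$$
\log t^{-2n}\le\frac{2n(1-t)}t\le nK^2\sigma\eps'
<\frac1{2\Lambda'}\log\frac1{1-\Lambda'^2}\le\frac12\log\frac1{1-\Lambda'},
$$
where the last step uses the convexity of $-\log(1-s)$. Hence
$$
t^{-2n}\le\Big(1+\frac{\sigma}{\eps'-\sigma}\Big)^{1/2}\le1+\frac{\sigma}{2(\eps'-\sigma)}=1+\frac{1-t}\kappa\le1+\frac{1-t^2}\kappa,
$$
as required. Set $\theta_{n+1}=1$ and
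$$
F_i(h)=\alpha(1+\gamma h)^2(1-\theta_i)+(2-\gamma\sigma)h^2 .
$$
The minimizer $h_i^*$ of $F_i$ lies in $(-1/\gamma,0]$. Moreover,
\begin{equation}\label{F}
F_i(-\eps')=\alpha(1+\kappa-t^2\theta_i)=F_{i-1}(0).
\end{equation}

When the $i$th query $z_i=(y_i,h_i)$ arrives, choose a unit vector $e_i\in E$ orthogonal to $y_1,\dots,y_i$ and $e_1,\dots,e_{i-1}$. Put
$$
\xi_i=\sum_{j\le i}(\theta_j-\theta_{j-1})^{1/2}e_j .
$$
Answer $w_i=((1+\gamma\bar h_i)\xi_i,\bar h_i)$, where $\bar h_i=-\eps'$ if $h_i=0$, and $\bar h_i=h_i^*$ otherwise. Then $w_i\ne z_i$, as their components along $e_i$ differ. If $z_i\in D$, then $\|z_i-w_i\|\ge\eps'>\eps$. So the method fails, provided that these answers come from an instance.

After the last query, choose the remaining $e_j$, $j\le n+1$, orthogonal to all the previous vectors. Put $\xi=\xi_{n+1}$ and $p=(\xi,0)$, so that $\|p\|=1$. The component of $\xi$ along $e_i,\dots,e_{n+1}$ is orthogonal to $y_i$ and has squared norm $1-\theta_{i-1}$. Thus \eqref{form} gives
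$$
\|z_i-p\|_\xi^2\ge F_{i-1}(h_i)\ge F_i(h_i),\qquad \|w_i-p\|_\xi^2=F_i(\bar h_i).
$$
By \eqref{F} and the choice of $h_i^*$, we get $\|w_i-p\|_\xi\le\|z_i-p\|_\xi$. Also $z_i\ne p$.

Take $\delta>0$ smaller than all $\|z_i-p\|_\xi$ and all $\frac12\|z_i-z_j\|_\xi$, $i\ne j$. Define
$$
Sx=p+\sum_i\Big(1-\frac{\|x-z_i\|_\xi}\delta\Big)_+(w_i-p).
$$
This mapping is Lipschitzian, $Sp=p$ and $Sz_i=w_i$. If $0<\|x-z_i\|_\xi<\delta$, then
$$
\|Sx-p\|_\xi<\|z_i-p\|_\xi-\|x-z_i\|_\xi\le\|x-p\|_\xi .
$$
Outside these balls $Sx=p$. So $\Fix(S)=\{p\}$ and $S\in\mathcal D(K,0)$ by Lemma \ref{lem2}. This proves (ii).

The last assertion follows because $L\to\infty$ as $\Lambda\uparrow1$, and $N(D)$ is nonincreasing in $\eps$.
\end{proof}

\begin{remark}
If a tolerance $\eta>0$ is allowed in $Ax\in Q$, every residual above the threshold can be reached without $P_D$ or $\|A\|$. Let $k=0$ and $f(x)=\frac12\|(I-P_Q)Ax\|^2$. If $2f(x)>\eta^2$, take the step of \cite{Lopez},
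$$
x\mapsto P_C\big(x-2f(x)\nabla f(x)/\|\nabla f(x)\|^2\big).
$$
Since $\ip{\nabla f(x)}{x-p}\ge2f(x)$, it lowers $\|x-p\|^2$ by at least $\eta^2/\|A\|^2$. Otherwise, if $\|v(x)\|>\eps$, take $x\mapsto P_C(x-\frac14(1-\Lambda^2)v(x))$. By \eqref{key} and $\|x-p\|\le R$, this lowers $\|x-p\|^2$ by at least $(1-\Lambda^2)^2\eps^2/16$. So the process stops after a dimension-free number of steps.
\end{remark}

We now pass below the threshold. A hyperplane is the simplest split feasibility set: $C=H$, $A$ is a linear functional and $Q$ is a point.

\begin{theorem}\label{th2}
Let $\Lambda>1$, $\dim H=d\ge3$, and let $D$ be a hyperplane. If a randomized method makes at most $N$ evaluations and succeeds with probability at least $\beta$ on every instance, then
$$
N+1\ge\beta\,\Lambda^{d/2-1}.
$$
This remains true for instances with a single fixed point and with a Lipschitz constant that depends only on $K$ and $k$.
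\end{theorem}

\begin{proof}
Write $x=(y,s,h)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, with $D=\{h=0\}$, and put $e=(0,1,0)$. Fix $\eps'\in(\eps,\sigma)$ and $r\in(0,1)$. The fixed point will be
$$
p=(\xi,\omega,0),\qquad \|\xi\|\le r,\quad 0\le\omega\le1-r .
$$
We use the inner product of Lemma \ref{lem2} for the vector $(\xi,0)\in\mathbb R^{d-1}$, and still denote it by $\ip\cdot\cdot_\xi$. Call a vector $v$ {\it admissible at $x$} if $\|v\|_\xi^2\le2\ip v{x-p}_\xi$. The admissible vectors form a ball centered at $x-p$.

\smallskip
{\it Step 1: a large residual on $D$ that hides $\xi$.} Let $g=g(x)=(\gamma y,0,1)$. For $x\in D$, direct computation gives
$$
\ip g{x-p}_\xi=\sigma\|y-\xi\|^2,\qquad
\|g\|_\xi^2=2+\gamma\sigma\big(\|y-\xi\|^2-\|\xi\|^2\big).
$$
With $\nu=\gamma\eps'/2\in(0,1)$, we obtain
\begin{equation}\label{bad}
\begin{aligned}
2\ip g{x-p}_\xi-\eps'\|g\|_\xi^2
&=2\sigma\big[(1-\nu)\|\xi-y\|^2+\nu\|\xi\|^2-\eps'/\sigma\big]\\
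&\ge2\sigma\big[\|\xi-(1-\nu)y\|^2-\eps'/\sigma\big].
\end{aligned}
\end{equation}
For all $x\in H$, put $u=g/\|g\|$ and
$$
\ell(x)=\frac{2\ip{u}{x-p}_\xi}{\|u\|_\xi^2},\qquad
\chi_0(x)=(\eps'-2K|h|)_+,\qquad \chi=\min\{\chi_0,\ell_+\}.
$$
Then $\chi u$ is admissible at every point. The function $\ell$ is independent of $s$, and it is affine in $h$ with slope at most $2K$ in absolute value. Since $\|g\|\ge1$, inequality \eqref{bad} shows that
\begin{equation}\label{hide}
\|\xi-(1-\nu)y\|^2\ge\eps'/\sigma\quad\Longrightarrow\quad\chi(x)=\chi_0(x).
\end{equation}

{\it Step 2: removing the other fixed points.} Let $I_j(\omega)$ be the half-open dyadic interval of length $2^{-j}$ that contains $\omega$. Define
$$
\psi_\omega(s)=\operatorname{sgn}(s-\omega)\,\sup_{j\ge1}\min\{2^{-j},\operatorname{dist}(s,I_j(\omega))\}.
$$
This function is $1$-Lipschitzian, vanishes only at $\omega$, and satisfies $|\psi_\omega(s)|\le|s-\omega|$. The supremum is attained. Hence, {\it for each fixed $s$, the value $\psi_\omega(s)$ ranges over a countable set as $\omega$ varies}.

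The vector $\psi_\omega(s)e$ is admissible, and $\ip eu_\xi=0$. So
$$
\tilde v(x)=\chi(x)u(x)+\psi_\omega(s)e
$$
is admissible, and it is nonzero when $s\ne\omega$. For a number $\zeta\in(0,1]$ to be chosen, put
$$
\mu(x)=\frac{(\zeta-|s-\omega|)_+}{1+\|x-p\|},\qquad
v(x)=(1-\mu(x))\tilde v(x)+\mu(x)(x-p),
$$
and $Sx=x-v(x)$. By convexity $v(x)$ is admissible, and in particular $v(p)=0$. If $\mu(x)=0$, then $s\ne\omega$ and $v(x)\ne0$. If $\mu(x)>0$ and $x\ne p$, then $\ip{v(x)}{x-p}_\xi>0$. Thus $\Fix(S)=\{p\}$, and $S$ is an instance.

The derivative of $u$ has norm at most $\gamma/\|g\|$, and $\gamma\|y\|\le\|g\|$. So $\ell$ is Lipschitzian on the strip $|h|\le1/2$, with a constant depending only on $K$. This strip contains the support of $\chi_0$. Therefore $\tilde v$ is bounded and Lipschitzian with such constants. The functions $\mu(x)$ and $\mu(x)(x-p)$ have absolute Lipschitz constants. This gives the claimed bound for $S$, uniformly in $\zeta$.

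\smallskip
{\it Step 3: counting.} Draw $\xi$ and $\omega$ uniformly and independently. Run the method on the residual
$$
v_\omega^0(x)=\chi_0(x)u(x)+\psi_\omega(s)e,
$$
which does not depend on $\xi$. If the answers fit no instance, let the method return $0$. Let $z_i=(y_i,s_i,h_i)$, $i\le N+1$, be the queries and the returned point.

Fix the random choices of the method. By Step 2 and induction on $i$, each $z_i$ takes only countably many values as $\omega$ varies. Hence almost surely $s_i\ne\omega$ for all $i$. Given $\eta>0$, we may therefore choose $\zeta$ so that the event $\min_i|s_i-\omega|<\zeta$ has probability at most $\eta$, over $\omega$ and the choices of the method.

The points $z_i$ are independent of $\xi$. By comparing volumes, the hypothesis of \eqref{hide} fails at a given $z_i$ with probability at most $(\eps'/(\sigma r^2))^{(d-2)/2}$.

Outside these events, $v(z_i)=v_\omega^0(z_i)$ for all $i$. The run on $S$ then coincides with the run on $v_\omega^0$, and it fails because $\|v_\omega^0\|\ge\eps'>\eps$ on $D$. Consequently
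$$
\beta\le\eta+(N+1)\Big(\frac{\eps'}{\sigma r^2}\Big)^{d/2-1}.
$$
Let $\eta\downarrow0$, $r\uparrow1$ and $\eps'\downarrow\eps$.
\end{proof}

A grid search costs about $\eps^{-d}$ evaluations. We show next that the square root of this number suffices for linear constraints.

Let $\dim H=d<\infty$. A {\it candidate} is a pair $(M,p)$ with $I\le M\le K^2I$ and $p\in D\cap B$. We say that $(x,u)\in D\times B$ {\it refutes} the candidate if
$$
\ip u{x-p}_M\le\eps/4 .
$$
The next lemma adapts the halving argument of exact learning \cite{Ang,Lit}. It reduces the problem to one about continuous vector fields, although $S$ may be discontinuous.

\begin{lem}\label{lem4}
Let $\rho\ge1$ and $X=D\cap\rho B$. Suppose that for every continuous $u:X\to B$ there is a set $Y\subset X$ of at most $T$ points such that each candidate is refuted by $(x,u(x))$ for some $x\in Y$. Then
$$
N(D)\le c\,d^3\,T\log(2+K\rho/\eps),
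$$
where $c$ is an absolute constant.
\end{lem}

\begin{proof}
Take an $\eps/(16\rho)$-net of the operators $M$ in the operator norm, and an $\eps/(8K^2)$-net of $D\cap B$. Their product $\Theta$ approximates every candidate so well that $\ip u{x-p}_M$ changes by at most $\eps/4$ on $X\times B$. The usual volume bound allows $\log|\Theta|=O(d^2\log(2+K\rho/\eps))$.

If $x\in X$ and $\|v(x)\|>\eps$, then \eqref{adm} gives $\ip{v(x)/\|v(x)\|}{x-p}_M>\eps/2$ for the true candidate. So some member of $\Theta$ is never refuted by such a pair $(x,v(x)/\|v(x)\|)$.

We claim that every nonempty $\Theta'\subset\Theta$ admits a point $x\in X$ such that, for all unit vectors $u$, the pair $(x,u)$ refutes at least $m=|\Theta'|/((d+1)T)$ members of $\Theta'$.

Suppose not. Then each $z\in X$ has a unit vector $u_z$ such that $(z,u_z)$ refutes fewer than $m$ members. Not being refuted is an open condition and $\Theta'$ is finite, so the same holds for $(x,u_z)$ with $x$ near $z$. A partition of unity gives a continuous $u:X\to B$ such that each $u(x)$ is a convex combination of vectors $u_z$ with this property at $x$. By Carath\'eodory's theorem, $d+1$ of them suffice. If a convex combination refutes a candidate, so does one of its terms. Hence each $(x,u(x))$ refutes fewer than $|\Theta'|/T$ members, contrary to the hypothesis.

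The method keeps the set $\Theta'$ of members not yet refuted, and queries the point given by the claim. Each failure multiplies $|\Theta'|$ by at most $1-1/((d+1)T)$. Since $\Theta'$ stays nonempty, there are at most $(d+1)T\log|\Theta|$ failures.
\end{proof}

\begin{theorem}\label{th3}
Let $\Lambda\ge1$ and $\dim H=d<\infty$. With an absolute constant $c$, the following hold.
\begin{enumerate}
\item[(i)] If $D$ is an affine subspace, then
$$
N(D)\le c\,d^3(25K)^d\,\Lambda^{d/2}\log(2K\Lambda/\sigma).
$$
\item[(ii)] If $D$ is a polyhedron with $\phi$ nonempty faces, then
$$
N(D)\le c\,d^3\phi\,(81K^3/\sigma)^{d/2}\,\Lambda^{d/2}\log(2K\Lambda/\sigma).
$$
\item[(iii)] For every $D$, we have $N(D)\le c\,d^3K^2\sigma^{-2}\Lambda^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii) we verify the hypothesis of Lemma \ref{lem4}. Let $\tau>0$, $\rho=1+K\tau$, and let $u:X\to B$ be continuous. We sort points by $x+\tau u(x)$, as in Minty's parametrization of a monotone graph \cite{Min}.

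For a candidate $\pi=(M,p)$, the continuous mapping $x\mapsto P_D^M(p-\tau u(x))$ takes values within distance $K\tau$ of $p$. It therefore sends $X$ into $X$, and by Brouwer's theorem it has a fixed point $x_\pi$. Put
$$
z_\pi=x_\pi+\tau u(x_\pi).
$$
The vector $p-z_\pi=(p-\tau u(x_\pi))-x_\pi$ is an outer $M$-normal to $D$ at $x_\pi$. Since $p\in D$, its $M$-norm is at most $\tau\|u(x_\pi)\|_M$. In particular $\|z_\pi\|\le\rho$.

Let $\pi'$ be another candidate such that $x'=x_{\pi'}$ and $x_\pi$ lie in the relative interior of the same face. Then $p-z_\pi$ is also an outer $M$-normal at $x'$, so $\ip{z_\pi-p}{x'-p}_M\le0$. With $w=z_{\pi'}-z_\pi$ we have
$$
\tau u(x')=w+(z_\pi-p)-(x'-p).
$$
Therefore
\begin{equation}\label{sq}
\tau\ip{u(x')}{x'-p}_M\le\ip w{x'-p}_M-\|x'-p\|_M^2\le\tfrac14\|w\|_M^2 .
\end{equation}
We shall also use that a ball of radius $a$ splits into at most $(1+4a/\delta)^d$ cells of diameter at most $\delta$.

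\smallskip
(ii) Take $\tau=1/K$, so that $\rho=2$, and $\delta=(\eps/K^3)^{1/2}\le1$. Classify the candidates by the face whose relative interior contains $x_\pi$ and by the cell of $2B$ that contains $z_\pi$. Within a class, $\|w\|_M^2\le K^2\delta^2=\tau\eps$. By \eqref{sq}, one pair $(x_{\pi'},u(x_{\pi'}))$ refutes the whole class. So Lemma \ref{lem4} applies with $T=\phi\,(9/\delta)^d$. Since $\eps=\sigma/\Lambda$, this is (ii).

\smallskip
(i) Now $D$ is a linear subspace and $\Pi=P_D^M$ is linear. For $a\in D^\perp$, the Cauchy--Schwarz inequality for the positive operator $M-I$ gives
$$
\|\Pi a\|_M^2=\ip{(M-I)a}{\Pi a}\le\sqrt{K^2-1}\,\|a\|\,\sqrt{1-K^{-2}}\,\|\Pi a\|_M .
$$
Thus $\|\Pi a\|_M\le\sigma\|a\|$. With $J=P_D+\sigma P_{D^\perp}$, it follows that $\|\Pi w\|_M\le2K\|Jw\|$ for all $w$.

Take $\tau=1/\sigma$. We have $\Pi z_\pi=p$, so $P_Dz_\pi=p-\Pi P_{D^\perp}z_\pi$. Also $\|P_{D^\perp}z_\pi\|\le\tau$. Hence $\|Jz_\pi\|\le3$. Classify the candidates by the cell of $3B$ that contains $Jz_\pi$, using $\delta=1/(2K\sqrt\Lambda)$.

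Since $x'-p\in D$, we may replace $w$ by $\Pi w$ in \eqref{sq}. Within a class,
$$
\|\Pi w\|_M^2\le4K^2\delta^2=1/\Lambda=\tau\eps .
$$
So Lemma \ref{lem4} applies with $T=(1+12/\delta)^d\le(25K\sqrt\Lambda)^d$. Finally $K\rho/\eps\le2(K\Lambda/\sigma)^2$, which gives (i).

\smallskip
(iii) By Lemma \ref{lem3}, $B$ is covered by $O(d^{5/2}\Lambda^d)$ balls of radius $R'=\frac{d}{(d+1)\Lambda}$. For one of their centers $z$ we have $\|P_Dz-p\|\le R'$. With the radius $R'$, the parameter in \eqref{par} equals $d/(d+1)$. Run Algorithm 1 from every projected center for at most $2+131K^2\sigma^{-2}\log(d+1)$ steps. By Theorem \ref{th1}, one of these runs succeeds.
\end{proof}

\begin{remark}\label{affine}
The location of the threshold is already forced by affine isometries. Let $H=\mathbb R^m\times\mathbb R^m$ and $D=\mathbb R^m\times\{0\}$. For an orthogonal matrix $O$ and a unit vector $\xi$, put
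$$
S(y,h)=(y,\sigma O(y-\xi)-h).
$$
This is an isometry for the form $\alpha\|y\|^2-2\sigma\ip{Oy}h+2\|h\|^2$, which is $K$-equivalent as in Lemma \ref{lem2}. Its residual at $(y,0)$ is $\sigma\|y-\xi\|$.

Fix a unit vector $b$ as the value of $O\xi$. While a deterministic method runs, define $O$ isometrically on the span of the queried vectors $y$, with values in $b^\perp$. After at most $m-2$ queries we can still take $\xi$ orthogonal to all of them and to the returned point. The residual is then at least $\sigma$. This is the familiar difficulty of solving $O\xi=b$ without the transpose; see \cite{DEM}. It gives a bound linear in the dimension, whereas Theorem \ref{th2} gives an exponential one.
\end{remark}

\section{Numerical examples}

Both examples can be checked by hand.

\begin{ex}\label{ex1}
The matrix used in \cite{Wang} and in \cite[Example 3]{Ber} acts on $\mathbb R^5$ by
$$
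(Sx)^{(i)}=\tfrac13\big(x^{(i)}+x^{(i+1)}\big)\quad(1\le i\le4),\qquad (Sx)^{(5)}=x^{(5)} .
$$
Its fixed points are the multiples of $z=(1,2,4,8,16)$. For $e_1=(1,0,0,0,0)$ we have
$$
e_1-Se_1=\tfrac23e_1\ne0,\qquad \ip{e_1-Se_1}{e_1-z}=0 .
$$
So $S$ is not $k$-demicontractive for any $k<1$.

On the other hand, the subspace $\{x^{(5)}=0\}$ is invariant, and $S$ has norm at most $2/3$ on it. Hence $S$ is nonexpansive for
$$
\|x\|_M^2=\big\|x-\tfrac1{16}x^{(5)}z\big\|^2+\big(x^{(5)}\big)^2 .
$$

The difference matters for the algorithms. Take $A=I$ and $C=Q=\{x^{(1)}=1\}$, so that $z$ is the only solution. The line $\mathbb Re_1$ is invariant under $S$, $P_C$ and $P_Q$. If the algorithm of \cite{Ber} starts on this line with the zero contraction, it stays there for every choice of parameters, and so it cannot approach $z$.
\end{ex}

\begin{ex}
Let $k=0$, $R=1$ and $K=1.01$, so that the norm is known to within one percent. The threshold is $\sigma\approx0.0199$. For $\eps=0.020$, Algorithm 1 succeeds within $1.6\cdot10^6$ evaluations, for every $D$ and in every dimension. For $\eps=0.019$, a hyperplane $D$ and $d=10^4$, Theorem \ref{th2} gives $N(D)>10^{100}$.
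\end{ex}

\section{Conclusions}

1. For mappings that are demicontractive in an unknown inner product, a residual $\eps$ can be guaranteed at dimension-free cost in every Hilbert space exactly when $(1-k)\eps>(K-K^{-1})R$. For fixed $K$, Algorithm 1 does this with the optimal order of evaluations.

2. Below the threshold, one linear equation makes the problem exponentially hard in the dimension. So the passage from nonexpansive to quasi-nonexpansive to demicontractive mappings in \cite{Qin,Wang,Ber} cannot be continued to $\mathcal D(K,k)$, for any $K>1$, by a method whose residuals tend to zero at a dimension-free rate.

3. For hyperplanes, and in the worst case over polyhedra, the exponent of $1/\eps$ lies between $d/2-1$ and $d/2$. The upper bound counts evaluations of $S$ only, and the method behind it is not meant for practical use.

4. For general convex sets we have only placed the worst-case exponent between $d/2-1$ and $d$. We do not know whether curved constraints can raise it above $d/2$.

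\end{document}
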